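# The jumps of optimal controls in a nonlinear elliptic boundary control problem

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Second order sufficient conditions for semilinear elliptic boundary control problems were established by Casas, Tröltzsch and Unger [6]. Their last section points to a difficulty. An $L_\infty$-neighbourhood of a discontinuous control does not allow the jumps to move, so that local optimality should rather be understood in $L_p$, $p<\infty$. The later theory deals with jumps by hypothesis. Bayen, Bonnans and Silva [3] exclude them by a growth condition on the Hamiltonian, while the conditions for bang–bang controls in [7], [9] assume that the switching function has a thin or a smooth zero set. It is natural to ask what the discontinuities of an optimal boundary control actually look like.

In this paper we derive their structure from optimality. We consider the problem of [6] in a smooth domain of $\mathbb R^n$, with boundary condition $\partial w/\partial n=b(w,u)$ and Hamiltonian $H$. No convexity is assumed, and $H$ may have any number of minimizers. We only need a growth condition of finite order, which holds for all analytic data with box constraints.

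Let $J$ be the set of boundary points at which every minimizer of $H$ can be paired with another one so that the differences satisfy $[H_w][b]<0$. For every $L_p$-locally optimal control we prove the following.

* If $n\le5$, then $J$ is covered by countably many Lipschitz hypersurfaces of the boundary. At *every* point of $J$ there is a normal direction along which the state and the adjoint state have an $s\log(1/|s|)$ singularity. Its two coefficients maximize $-[H_w][b]$ over the convex hull of the possible jumps (Theorem 1).
* If $n\le5$ and the problem is affine in the control, or $H$ has exactly two nondegenerate minimizers, then $J$ is locally a $C^{1,\alpha}$-hypersurface (Theorem 2).
* If $n\ge6$, both statements hold outside a set of Hausdorff dimension at most $n-6$.
* Where $H$ has exactly two nondegenerate minimizers and $[H_w][b]>0$, the control does not jump (Theorem 3).

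For $[H_w][b]=0$ the discontinuities can fill a set of positive measure.

The closest result for control problems is due to Ferreri, Mazari-Fouquer and Prunier [12], who build on Monneau and Weiss [15] and on Chanillo, Kenig and To [8]. They treat *distributed* bilinear controls with a monotone objective. They obtain smooth switching curves in the plane and, for penalized problems in higher dimensions, a singular set of codimension at least two. For Robin boundary controls, Mazari and Privat [14] proved the bang–bang property. Our blow-up analysis leads to a two-phase form of the fractional unstable obstacle problem with exponent $1/2$. Allen and Smit Vega Garcia [1] estimated the singular set of that problem for exponents greater than $1/2$.

The main idea is to split the optimality system, at each point of $J$, into a stable and an unstable scalar part. A weighted positivity property of the single layer potential shows that the stable part disappears at small scales. An arbitrary Hamiltonian thus reduces to one two-phase problem, which we show to have no minimizing cones in boundary dimensions up to four. We use several known tools: the iteration over dyadic scales of Andersson, Shahgholian and Weiss [2], the Weiss formula (cf. [1], [15]), Federer's dimension reduction [16], and the testing of a nonlocal second variation with Hardy weights (cf. Dávila, del Pino and Wei [10]).

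## 2 Formulation of the optimal control problem

The problem is to minimize

$$F(u)=\int_\Omega\varphi(x,w)\,dx+\int_\Gamma\psi(w,u)\,dS \tag{1}$$

over all measurable $u:\Gamma\to U$, where $w$ is the weak solution of

$$-\Delta w+w=0\ \text{ in }\Omega,\qquad \frac{\partial w}{\partial n}=b(w,u)\ \text{ on }\Gamma. \tag{2}$$

For $\zeta=(w,y)\in\mathbb R^2$ the Hamiltonian is $H(\zeta,u)=\psi(w,u)+y\,b(w,u)$. The following assumptions hold throughout.

**(A1)** $\Omega\subset\mathbb R^n$, $n\ge2$, is a bounded domain with $C^\infty$-boundary $\Gamma$, and $U\subset\mathbb R^k$ is compact. We put $d=n-1$.

**(A2)** $\psi$ and $b$ are of class $C^2$, and $b_w\le0$. The function $\varphi$ is measurable in $x$ and of class $C^2$ in $w$, and $\varphi,\varphi_w,\varphi_{ww}$ are bounded on bounded sets.

**(A3)** For every $\zeta$ there are $c,q>0$ such that
$$H(\zeta,u)-\min_UH(\zeta,\cdot)\ge c\,\operatorname{dist}\big(u,\operatorname{argmin}_UH(\zeta,\cdot)\big)^q\qquad\forall u\in U.$$

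Assumption (A3) holds if $U$ is finite, or if $U$ is an interval and $H$ is a polynomial in $u$. By the Łojasiewicz inequality [4] it also holds whenever $\psi,b$ are real analytic and $U$ is semialgebraic. The states exist, are unique, and are uniformly bounded in $C(\overline\Omega)$; see [18, Chapter 4].

We fix a control $u_0$ which is **locally optimal in $L_p(\Gamma)$ for some $p<\infty$**. Let $w_0$ be its state and $y_0$ the adjoint state,

$$-\Delta y_0+y_0=\varphi_w(x,w_0)\ \text{ in }\Omega,\qquad \frac{\partial y_0}{\partial n}=H_w(w_0,y_0,u_0)\ \text{ on }\Gamma. \tag{3}$$

We write $\zeta_0=(w_0,y_0)$ and

$$g(x,u)=\nabla_\zeta H(\zeta_0(x),u)=(H_w,b),\qquad M(x)=\operatorname{argmin}_UH(\zeta_0(x),\cdot).$$

Let $N$ be the Neumann-to-Dirichlet operator of $-\Delta+1$. It is symmetric and preserves positivity, and $\langle f,Nf\rangle^{1/2}$ is an equivalent norm on $H^{-1/2}(\Gamma)$. With $k_d=2/|S^d|$ put

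$$K(\xi)=\frac{k_d}{d-1}|\xi|^{1-d}\quad(d\ge2),\qquad K(\xi)=-\frac1\pi\log|\xi|\quad(d=1).$$

We use the standard fact that $N$ is a classical pseudodifferential operator of order $-1$ which differs from the operator with kernel $K(x-x')$ by one of order $-2$ [17, Chapter 7]. The derivatives of order $j\le2$ of the difference of the kernels are therefore $O(|x-x'|^{1+\alpha-d-j})$ for every $\alpha\in(0,1)$. In the case $d=1$, $j=0$, this bound is to be read as $O(1)$. On $\Gamma$ we have

$$w_0=Ng_2(\cdot,u_0),\qquad y_0=Ng_1(\cdot,u_0)+y_1,\qquad y_1\in C^{1,\alpha}(\Gamma)\cap H^{3/2}(\Gamma). \tag{4}$$

In particular, $\zeta_0\in C^\alpha(\Gamma)\cap H^1(\Gamma)$ for all $\alpha<1$.

We fix a small $\rho>0$ and identify the points near $z\in\Gamma$ with their normal coordinates $\xi\in B_{2\rho}\subset\mathbb R^d$.

**Definition 1** *Let $\theta\in L_\infty(B_{2\rho})$ be extended by zero. A continuous function $\sigma$ is called a potential of $\theta$, with exponent $\alpha\in(0,1)$, if for some $p_0\in\mathbb R^d$*

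$$\sigma(\xi)=p_0\cdot\xi+\int[K(\xi-\eta)-K(\eta)]\,\theta(\eta)\,d\eta+O(|\xi|^{1+\alpha})\qquad\text{on }B_\rho. \tag{5}$$

**Lemma 1** *Let $\theta\in L_\infty(\Gamma)$, $z\in\Gamma$ and $\alpha\in(0,1)$. Then $N\theta-(N\theta)(z)$ is a potential of $\theta$ with exponent $\alpha$. It is also a potential of every function $\theta+\mathrm{const}+O(|\eta|^\alpha)$. The bounds for $p_0$ and for the remainder are uniform in $z$.*

**Proof:** The part of $\Gamma$ outside $B_{2\rho}$ and a constant density both contribute smooth functions. The remaining errors have the form $\int_{B_{2\rho}}[R(\xi,\eta)-R(0,\eta)]f(\eta)\,d\eta$ with bounded $f$. Here $R$ is either $|\eta|^\alpha K(\xi-\eta)$, or the kernel of $N$ times the area element minus $K(\xi-\eta)$. The metric is smooth, and Euclidean at the origin. Hence, in both cases,

$$\int_{|\eta|<2|\xi|}|R(\xi,\eta)-R(0,\eta)|\,d\eta\le C|\xi|^{1+\alpha},\qquad |\nabla_\xi^jR|\le C|\eta|^{1+\alpha-d-j}\quad(|\eta|\ge2|\xi|,\ j=1,2).$$

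By Taylor's formula the error equals $\xi\cdot\int\nabla_\xi R(0,\eta)f\,d\eta+O(|\xi|^{1+\alpha})$. $\Box$

**Lemma 2** *Let $u$ agree with $u_0$ outside a ball $B_r\subset\Gamma$. Put $\delta H=H(\zeta_0,u)-H(\zeta_0,u_0)$ and $\delta g=g(\cdot,u)-g(\cdot,u_0)$. Then*

$$F(u)-F(u_0)=\int_\Gamma\delta H\,dS+\langle\delta g_1,N\delta g_2\rangle+\begin{cases}O(r^2),&d=1,\\ O(r^{d+2}|\log r|),&d\ge2.\end{cases} \tag{6}$$

**Proof:** The difference $h=w-w_0$ satisfies $\partial h/\partial n+ah=\delta g_2$ with a bounded $a\ge0$. Thus $h=N\delta g_2-N(ah)$ on $\Gamma$, and $|h|\le CN1_{B_r}$ by the maximum principle. Testing (3) with $h$ and the state equations with $y_0$, we find

$$F(u)-F(u_0)=\int_\Omega[\varphi(w)-\varphi(w_0)-\varphi_w(w_0)h]+\int_\Gamma[H(w,y_0,u)-H(\zeta_0,u_0)-H_w(\zeta_0,u_0)h].$$

Since $\|h\|_{L_2(\Omega)}\le C\|h\|_{L_2(\Gamma)}$, this equals $\int\delta H+\langle\delta g_1,h\rangle+O(\|N1_{B_r}\|_{L_2}^2)$. The term $\langle\delta g_1,N(ah)\rangle=\langle N\delta g_1,ah\rangle$ is also $O(\|N1_{B_r}\|_{L_2}^2)$. For $d=1$ this is $O(r^2)$, because the kernel is square integrable. For $d\ge2$ we use $N1_{B_r}(x)\le Cr^d(r+\operatorname{dist}(x,B_r))^{1-d}$. $\Box$

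The last two terms in (6) are $o(r^d)$. Taking $u$ constant on $B_r$, we obtain the minimum principle $u_0(x)\in M(x)$ almost everywhere. We change $u_0$ on a null set so that it holds at every point.

## 3 Motivation of a jump condition

Suppose for the moment that $n=2$ and that $u_0$ is piecewise smooth, with a jump from $u^-$ to $u^+$ at the arc length $s=0$. By (4),

$$w_0(s)-w_0(0)\approx\frac{[b]}\pi s\log\frac1{|s|},\qquad y_0(s)-y_0(0)\approx\frac{[H_w]}\pi s\log\frac1{|s|}.$$

Therefore $H(\zeta_0(s),u^+)-H(\zeta_0(s),u^-)\approx\frac2\pi[H_w][b]\,s\log\frac1{|s|}$, and the minimum principle requires $[H_w][b]\le0$. Conversely, if this product is negative, the quadratic term in (6) rewards an exchange of $u^-$ and $u^+$. We then expect that a tie between the two values forces a jump. This suggests the following definition.

**Definition 2** *For $v\in\mathbb R^2$ let $\kappa(v)=v_1v_2$. The jump set $J$ consists of all $z\in\Gamma$ such that for every $u\in M(z)$ there is $u'\in M(z)$ with $\kappa(g(z,u)-g(z,u'))<0$. We put*

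$$\mathcal G(z)=\operatorname{conv}g(z,M(z)),\qquad\Lambda(z)=\max\{-\kappa(v):v\in\mathcal G(z)-\mathcal G(z)\}.$$

*For $z\in J$, the maximal jump $v^*(z)$ is the maximizer with $v_1^*<0<v_2^*$.*

This maximizer is unique, since $\log(-v_1)+\log v_2$ is strictly concave. Choose $g^\pm\in\mathcal G(z)$ with $g^+-g^-=v^*$, and let $\bar g$ be their midpoint. For $g\in\mathbb R^2$ and for $(\delta w,\delta y)=\zeta_0-\zeta_0(z)$ we introduce the coordinates

$$\theta=\frac{g_1-\bar g_1}{v_1^*}+\frac{g_2-\bar g_2}{v_2^*},\quad \chi=\frac{g_1-\bar g_1}{v_1^*}-\frac{g_2-\bar g_2}{v_2^*},\quad \sigma=\frac{\delta y}{v_1^*}+\frac{\delta w}{v_2^*},\quad \beta=\frac{\delta y}{v_1^*}-\frac{\delta w}{v_2^*}. \tag{7}$$

They diagonalize both terms of (6):

$$(g-\bar g)\cdot(\delta w,\delta y)=-\frac\Lambda2(\theta\sigma-\chi\beta),\qquad\kappa(g-g')=-\frac\Lambda4\big[(\theta-\theta')^2-(\chi-\chi')^2\big]. \tag{8}$$

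**Lemma 3** *Let $z\in J$. In the coordinates $(\theta,\chi)$, the set $\mathcal G(z)$ contains $(\pm1,0)$ and lies in the strip $|\theta|\le1$. For every $g\in\mathcal G(z)$ there is $g'\in\mathcal G(z)$ with $\kappa(g-g')<0$.*

**Proof:** The points $g^\pm$ have the coordinates $(\pm1,0)$. On the convex set $\mathcal G-\mathcal G$ the function $\theta^2-\chi^2$ is maximal at $(2,0)$. Hence $\theta\le2$ on this set, and so $|\theta|\le1$ on $\mathcal G$.

The last assertion is clear if $\mathcal G$ is a segment. Otherwise $\mathcal G$ has interior points. At extreme points the assertion is part of Definition 2. At every other point the feasible directions include an open half plane, which meets $\{\kappa<0\}$. $\Box$

Up to remainders, the minimum principle now gives $\theta\sigma-\chi\beta\ge|\sigma|$, that is, $0\le|\sigma|-\theta\sigma\le-\chi\beta$. We first study the stable pair $(\chi,\beta)$ and then the unstable pair $(\theta,\sigma)$.

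## 4 Potentials of bounded densities

For a potential (5) we define the slope at scale $r$ and a renormalized kernel by

$$p(r)=p_0+k_d\int_{|\eta|>r}\frac{\eta\,\theta(\eta)}{|\eta|^{d+1}}\,d\eta,\qquad K_r(\xi,\eta)=K(\xi-\eta)-K(\eta)-k_d\frac{\xi\cdot\eta}{|\eta|^{d+1}}1_{\{|\eta|>r\}}.$$

Then

$$\sigma(\xi)=p(r)\cdot\xi+\int K_r(\xi,\eta)\theta(\eta)\,d\eta+O(|\xi|^{1+\alpha}). \tag{9}$$

By scaling, $\int|K_r(\xi,\eta)|\,d\eta\le Cr$ for $|\xi|\le r$. Hence

$$|\sigma(\xi)-p(r)\cdot\xi|\le C_0r\qquad(|\xi|\le r<\rho). \tag{10}$$

Integration over large balls shows that $\int K_r(\xi,\eta)\,d\eta=0$.

**Lemma 4** *Let $\beta$ be a potential of $\chi$. Then $\int_{r<|\xi|<\rho}\beta\,|\xi|^{-d-1}d\xi$ is bounded as $r\to0$. If, moreover, $\chi\beta\le C|\xi|^{1+\alpha}$, then*

$$\beta=O(|\xi|),\qquad\int_{B_\rho}|\chi\beta|\,|\xi|^{-d-1}d\xi<\infty,$$

*and every weak-$*$ limit of $\chi(r\,\cdot)$ as $r\to0$ is constant.*

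**Proof:** We use (9) with $r=|\xi|$, and put $\xi=e^s\omega$, $\eta=e^{s+\tau}\omega'$ with $\omega,\omega'\in S^{d-1}$. This gives

$$\frac{\beta(\xi)}{|\xi|}=p(e^s)\cdot\omega+\iint T(\tau,\omega\cdot\omega')\,\chi(s+\tau,\omega')\,d\tau\,d\omega'+O(e^{\alpha s}). \tag{11}$$

In terms of the expansion $K(\omega-t\omega')=\sum_jZ_j(\omega\cdot\omega')t^j$, $0\le t<1$, the kernel is

$$T=\sum_{j\ge2}Z_je^{-(j-1)\tau}\quad(\tau>0),\qquad T=\sum_{j\ge0}Z_je^{-(j+d)|\tau|}-T_0\quad(\tau<0).$$

Here $T_0$ is a positive multiple of $e^{-|\tau|}$ if $d\ge2$, and of $|\tau|e^{-|\tau|}$ if $d=1$. The kernel $T$ is integrable, decays exponentially, and has integral zero. Integrating (11) over $\log r<s<\log\rho$ and over $\omega$, we obtain the first assertion.

Next we multiply (11) by $\chi$ before integrating. Since $\frac d{ds}p(e^s)=-k_d\int\chi\omega\,d\omega$,

$$\int_{r<|\xi|<\rho}\frac{\chi\beta}{|\xi|^{d+1}}\,d\xi=\frac{|p(r)|^2}{2k_d}+\langle\chi^r,T\chi^r\rangle+O(1), \tag{12}$$

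where $\chi^r$ is the restriction of $\chi$ to $\log r<s<\log\rho$.

We show that the quadratic form in (12) is nonnegative. Each $Z_j$ is a nonnegative multiple of the zonal harmonic of degree $j$ in $\mathbb R^{d+1}$. It therefore acts on a spherical harmonic $Y$ on $S^{d-1}$ as a nonnegative number, which is positive if $j=\deg Y\ge1$. A Fourier transform in $s$ gives

$$\langle\chi^r,T\chi^r\rangle=\sum_Y\int\mu_Y(\lambda)\,|\widehat{\chi^r_Y}(\lambda)|^2\,d\lambda$$

with continuous $\mu_Y$. The two series contribute to $\mu_Y$ nonnegative multiples of $a/(a^2+\lambda^2)$ with $a\ge1$. The term $T_0$ acts only on constant $Y$. Thus $\mu_Y>0$ if $Y$ is not constant.

For constant $Y$ we have $\mu_Y(0)=0$. Relative to their values at $\lambda=0$, the positive terms carry the factors
$$\frac{a^2}{a^2+\lambda^2}\ge\frac1{1+\lambda^2},$$
with strict inequality for $a>1$, $\lambda\ne0$. The negative term carries the factor $(1+\lambda^2)^{-1}$ if $d\ge2$, and the smaller factor $(1-\lambda^2)(1+\lambda^2)^{-2}$ if $d=1$. Hence $\mu_Y(\lambda)>0$ for $\lambda\ne0$.

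The positive part of $\chi\beta|\xi|^{-d-1}$ is integrable by assumption. All terms in (12) are therefore bounded. Together with (10), this proves the two estimates.

Finally, let $\phi$ be a Schwartz function such that $\hat\phi$ has compact support in $\{\mu_Y>0\}$. Then $\phi*\chi_Y$ is square integrable and uniformly continuous, so it tends to zero as $s\to-\infty$. The $Y$-component of any limit of $\chi(r\,\cdot)$ thus has its spectrum in $\{\mu_Y=0\}$. Being bounded, it is constant, and it vanishes unless $Y$ is constant. $\Box$

**Lemma 5** *Let $\sigma$ be a potential of $\theta$, where $|\theta|\le1$ and $\int_{B_\rho}(|\sigma|-\theta\sigma)|\xi|^{-d-1}d\xi<\infty$. Then either $\sigma=O(|\xi|)$, or there is a unit vector $\nu$ with*

$$p(r)=\frac2\pi\log\frac1r\;\nu+O\Big(\log\log\frac1r\Big). \tag{13}$$

*If $\theta\sigma=|\sigma|$, there is a number $m_0$, depending only on the bounds in (5), such that (13) holds as soon as $|\sigma(\xi_1)|>m_0|\xi_1|$ for one $\xi_1\in B_\rho$. The remainder then depends only on these bounds and on a lower bound for $|\xi_1|$.*

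**Proof:** Let $p=p(r)$, and let $\epsilon(r)$ be the integral of $(|\sigma|-\theta\sigma)|\eta|^{-d-1}$ over $B_r\setminus B_{r/2}$. At points of this annulus with $|p\cdot\eta|>2C_0r$, estimate (10) gives

$$|\theta-\operatorname{sign}(p\cdot\eta)|=\frac{|\sigma|-\theta\sigma}{|\sigma|}\le\frac{|\sigma|-\theta\sigma}{C_0r}.$$

The rest of the annulus has measure $O(r^d/|p|)$. Since $k_d\int_{S^{d-1}}|\omega_1|\,d\omega=2/\pi$, we obtain

$$p(r/2)=p+\frac{2\log2}\pi\frac p{|p|}+O\Big(\frac1{|p|}+\epsilon(r)\Big).$$

If $\sigma$ is not $O(|\xi|)$, the slope is large at some scale $r_1$ below which $\epsilon$ is small. From then on, $|p(2^{-j}r_1)|$ increases by at least $1/4$ in every step. The error in step $j$ is thus $O(1/j+\epsilon_j)$ with summable $\epsilon_j$, and the direction changes by $O((1/j+\epsilon_j)/j)$. Summation gives (13). If $\epsilon=0$, we may start at $r_1=|\xi_1|$, where $|p|\ge m_0-C_0$. $\Box$

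We need two explicit integrals for $d\ge2$. The integral of $K$ over the section of $B_R$ at height $s$ is $\frac1\pi\log(R/|s|)+O(1)$, and it decreases with $|s|$. Hence, for a unit vector $e$ and $0<t\le R$,

$$\int_{B_R\cap\{|e\cdot\eta|<t\}}K(\eta)\,d\eta=\frac2\pi t\log\frac Rt+O(t). \tag{14}$$

This implies

$$\int K_r(\xi,\eta)\operatorname{sign}(e\cdot\eta)\,d\eta=\frac2\pi t\log\frac r{|t|}+O(|t|),\qquad t=e\cdot\xi. \tag{15}$$

Indeed, over a large ball $B_R$ the last two terms of $K_r$ contribute $-\frac2\pi t\log(R/r)$. In the first term, replacing $B_R$ by $B_R(\xi)$ costs $O(|t|)+o(1)$, and symmetry reduces the resulting integral to (14).

**Lemma 6** *On an open subset of $\Gamma$ or of $\mathbb R^d$, let $S$ and $\lambda>0$ be continuous, $|\theta|\le1$, and $\theta S=|S|$ almost everywhere. Suppose that at every zero $z$ of $S$ the function $S/\lambda(z)$ is a potential of $\theta$ with exponent $\alpha$, with locally uniform bounds. Call the zero $z$ singular if $S(x)=O(|x-z|)$.*

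*Then the singular zeros form a relatively closed set, on which this estimate is locally uniform. Near any other zero, $\{S=0\}$ is a $C^{1,\alpha}$-hypersurface (a point if $d=1$) across which $S$ changes sign, and $|S|\ge c\,\delta|\log\delta|$, where $\delta$ is the distance to it.*

**Proof:** The assertions on singular zeros follow from the threshold $m_0$ of Lemma 5 and the continuity of $S$. For the same reason, (13) holds uniformly for all zeros $z$ near a nonsingular one. This settles the case $d=1$. Let $d\ge2$, fix such a zero $z$, and put $\sigma=S/\lambda(z)$.

We call $(e,W)$ a *slab at scale $r$* if $|e|=1$ and $\pm\sigma>0$ on $B_r\cap\{\pm e\cdot\xi>W\}$. By (10), $(p/|p|,\,C_0r/|p|)$ is such a slab, and its width is $o(r)$. Two slabs at scales in $[r,2r]$ satisfy $|e-e'|\le4\max(W,W')/r$. This follows by considering the point of length $r/2$ in the direction $e-e'$.

We claim that for some $A$ there is a slab with $W=Ar^{1+\alpha}$ at every scale $r<\rho$. Choose $\mu\in(1,2)$ with $2\alpha\mu^2/(1+\alpha)<1$, and a small $\varepsilon>0$. If $r_0$ is small and $A=\varepsilon r_0^{-\alpha}$, then $A\ge1$ and the claim holds for $r\ge r_0$.

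Let $r<r_0$, and assume the claim at all scales $\ge\mu r$. Let $(e,W)$ be the slab at scale $\mu r$. Then

$$W\le4\varepsilon r,\qquad L:=\log\frac rW\le\alpha\log\frac1r.$$

We evaluate (9) at a zero $\xi\in B_r$, writing $\theta=\operatorname{sign}(e\cdot\eta)+f$. There are three contributions.

* By (15), the sign function contributes $\frac2\pi L\,e\cdot\xi+O(W)$.
* Comparison of the slabs at the scales $2^j\mu r$ gives $|\{f\ne0\}\cap B_s|\le CAs^{d+\alpha}$ for $s\ge\mu r$. For $|\eta|\ge\mu r$ we have $|K_r|\le Cr^2|\eta|^{-d-1}$. This region therefore contributes $O(W)$.
* In $B_{\mu r}$, the function $f$ takes values in $[-2,0]$ on one half of the slab, takes values in $[0,2]$ on the other half, and vanishes elsewhere. By (14), each of the terms $K(\xi-\eta)$ and $K(\eta)$ contributes at most $\frac2\pi WL+CW$ in absolute value. The linear term of $K_r$ contributes $O(W)$.

Consequently, every zero in $B_r$ satisfies

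$$|P\cdot\xi|\le\frac4\pi WL+CW,\qquad P=p(r)+\frac2\pi Le.$$

The constants do not depend on $\varepsilon$ or $r_0$. For small $r_0$ the directions of $e$ and $p(r)$ differ by $O(\varepsilon)$, and (13) gives $|P|\ge(1-C\varepsilon)\frac2\pi(\log\frac1r+L)$. With $e'=P/|P|$, the zeros in $B_r$ thus satisfy

$$|e'\cdot\xi|\le\Big(\frac{2\alpha}{1+\alpha}+C\varepsilon\Big)W\le Ar^{1+\alpha},$$

provided that $\varepsilon$ was chosen small enough. The two remaining caps of $B_r$ are connected and contain $\pm re/2$. Hence $\sigma$ has the required signs on them, and the claim follows.

The directions of the slabs converge to $\nu(z)$ at the rate $r^\alpha$. Thus $\pm\sigma(\xi)>0$ for $\pm\nu(z)\cdot\xi>C|\xi|^{1+\alpha}$, uniformly in $z$. Comparing two zeros at the scale $2|z-z'|$, we find $|\nu(z)-\nu(z')|\le C|z-z'|^\alpha$. In a chart, every nearby line in the direction $\nu$ therefore meets $\{S=0\}$ exactly once, and the resulting graph is of class $C^{1,\alpha}$. The lower bound for $|S|$ follows from (10) and (13) at the nearest zero. $\Box$

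## 5 The limit problem

In this section $d\ge2$, and $\langle f,Kf\rangle=\iint K(\xi-\eta)f(\xi)f(\eta)\,d\xi\,d\eta$.

**Definition 3** *A minimal pair consists of a function $\theta:\mathbb R^d\to[-1,1]$ and a function $\sigma=\text{affine}+\int K_1(\cdot,\eta)\theta(\eta)\,d\eta$ such that*

$$\int\sigma f\,d\xi+\frac12\langle f,Kf\rangle\le0 \tag{16}$$

*for all compactly supported $f$ with $|\theta+f|\le1$. It is called a cone if $\theta$ and $\sigma$ are positively homogeneous of degrees $0$ and $1$.*

The class of minimal pairs is invariant under translations and dilations. Replacing $f$ by $\varepsilon f$ in (16), we see that $\theta\sigma=|\sigma|$. Hence Lemma 6 applies, and $\sigma$ is smooth off its zeros.

Moreover, *$\sigma$ is never affine*. A constant $\sigma$ violates (16) for one of the functions $f=(\pm1-\theta)1_{B_R}$ with large $R$. A nonconstant affine $\sigma$ would make $\theta$ the sign function of a half space, which contradicts (15). In particular, $\theta$ is not constant.

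The slopes of a cone are bounded by (10). Therefore every cone satisfies

$$\int_{S^{d-1}}\theta(\omega)\,\omega\,d\omega=0. \tag{17}$$

If a potential satisfies $\sigma=O(|\xi|)$, then (9) shows that the rescalings $(\theta(r\,\cdot),\sigma(r\,\cdot)/r)$ converge along subsequences $r\to0$. The convergence is weak-$*$ in the first component and locally uniform in the second. We call the limits *blow-ups*.

**Lemma 7** *Every blow-up of a minimal pair at a singular zero is a cone.*

**Proof:** Inequality (16) passes to the limit, since $K$ is compact on $L_2$ of a ball. Let the singular zero be the origin. We extend $\sigma$ to a harmonic function $V(X)$, $X=(\xi,t)$, $t>0$, by regarding $K$ as a function on $\mathbb R^{d+1}$. As in (10), $|V(X)|\le C|X|$ for $|X|\le1$.

The Riesz transforms are bounded on $L_2$. Hence $\sigma\in H^1_{loc}$, and $\nabla V(\cdot,t)\to(\nabla\sigma,-\theta)$ in $L_{2,loc}$ as $t\to0$. Also, $\theta\nabla\sigma=\nabla|\sigma|$. Put $D(r)=\int_{B_r^+}|\nabla V|^2$ and $P(r)=\int_{B_r}|\sigma|$, and let $S_r^+$ be the upper half sphere. The identities of Green and Rellich read

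$$D=P+\int_{S_r^+}VV_r,\qquad(d-1)D=rD'-2r\int_{S_r^+}V_r^2-2rP'+2dP.$$

They yield the Weiss formula

$$\frac d{dr}\Big(\frac{D-2P}{r^{d+1}}-\frac1{r^{d+2}}\int_{S_r^+}V^2\Big)=\frac2{r^{d+3}}\int_{S_r^+}(X\cdot\nabla V-V)^2.$$

The expression in brackets is bounded below. Hence $\int_{B_1^+}|X|^{-d-3}(X\cdot\nabla V-V)^2dX<\infty$. This integral is scale invariant, so every blow-up of $V$ is homogeneous of degree one. $\Box$

Consider now a cone whose only singular zero is the origin. Then $\Sigma=\{\sigma=0\}\setminus\{0\}$ is a nonempty $C^{1,\alpha}$-hypersurface. Let $\nu$ be its unit normal pointing into $\{\sigma>0\}$, and let $\Sigma_1=\Sigma\cap S^{d-1}$. By (17) and the divergence theorem,

$$\int_{\Sigma_1}\nu=0. \tag{18}$$

For $\omega,\omega'\in\Sigma_1$ we write $t=\omega\cdot\omega'$, $\nu=\nu(\omega)$ and $\nu'=\nu(\omega')$. We put $m=d-1$ and $k(\tau,t)=(2\cosh\tau-2t)^{-m/2}$.

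**Lemma 8** *For such a cone,*

$$I:=\int_{\Sigma_1}\int_{\Sigma_1}\int_{\mathbb R}\Big[\big(ke^{m\tau/2}-1_{\{\tau>0\}}\big)\,\nu\cdot\nu'-k\Big]\,d\tau\,d\omega'\,d\omega\ge0.$$

**Proof:** The integral converges absolutely, because $\nu$ is Hölder continuous. Let $X$ be a smooth vector field with compact support in $B_R\setminus\{0\}$, and let $\theta_s$ be the transport of $\theta$ by its flow. The function $h_R=\sigma-K*(\theta1_{B_R})$ is smooth in $B_R$. By (16),

$$j(s)=\frac12\iint_{B_R\times B_R}K(\xi-\eta)\theta_s(\xi)\theta_s(\eta)+\int h_R(\theta_s-\theta)$$

is maximal at $s=0$.

Define $j_\varepsilon$ in the same way, with the smooth kernel $K^\varepsilon(\xi)=K((\xi,\varepsilon))$ in the double integral. After a change of variables by the flow, the first two $s$-derivatives of the integrand are bounded by $CK(\xi-\eta)$, uniformly in $\varepsilon$. Hence $j_\varepsilon''(0)\to j''(0)\le0$. With $\sigma_\varepsilon=K^\varepsilon*(\theta1_{B_R})+h_R$, the divergence theorem gives

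$$j_\varepsilon''(0)=4\iint_{\Sigma\times\Sigma}K^\varepsilon(\xi-\eta)\,(X\cdot\nu)(\xi)\,(X\cdot\nu)(\eta)-2\int_\Sigma\operatorname{div}(\sigma_\varepsilon X)\,X\cdot\nu.$$

On $\Sigma$ we have $\sigma_\varepsilon\to0$. By (17), on the support of $X$,

$$\nabla\sigma_\varepsilon=2\int_{\Sigma\cap B_R}K^\varepsilon(\cdot-\eta)\,\nu(\eta)+p+O(1/R),$$

where $p$ is the gradient of the affine part of $\sigma$. Letting $\varepsilon\to0$, we obtain

$$\int_\Sigma(X\cdot\nu)(\xi)\Big[\int_{\Sigma\cap B_R}K(\xi-\eta)\,(X(\xi)-X(\eta))\cdot\nu(\eta)+\frac12X(\xi)\cdot\big(p+O(1/R)\big)\Big]\ge0.$$

By mollification this extends to Hölder continuous $X$. We take

$$X=|\xi|^{-m/2}\,\phi(\log|\xi|)\,\nu\quad\text{on }\Sigma,\qquad\phi\in C_c^\infty(\mathbb R).$$

The term containing $p$ vanishes by (18). We put $\xi=e^s\omega$, $\eta=e^{s+\tau}\omega'$, insert the term $1_{\{\tau>0\}}\nu\cdot\nu'$ by means of (18), and let $R\to\infty$. The result is

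$$I\int\phi^2\,ds+\frac12\iiint k(\tau,t)\int\big(\phi(s)-\phi(s+\tau)\big)^2\,ds\,d\tau\,d\omega'\,d\omega\ge0.$$

The second term is at most $C\int\phi'^2$. The quotient $\int\phi'^2/\int\phi^2$ can be made arbitrarily small, so $I\ge0$. $\Box$

**Lemma 9** *For $d=2,3,4$ there is no cone whose only singular zero is the origin.*

**Proof:** We show that $I<0$. For $\omega\ne\omega'$ the inner integral in $I$ equals $\mathcal A(t)\,\nu\cdot\nu'-\mathcal B(t)$, where, with $D=1+r^2-2rt$,

$$\mathcal A=\lim_{R\to\infty}\Big(\int_0^R\frac{r^{m-1}}{D^{m/2}}\,dr-\log R\Big),\qquad\mathcal B=\int_0^\infty\frac{r^{m/2-1}}{D^{m/2}}\,dr=\int_{\mathbb R}k\,d\tau.$$

Put $q=(1+t)/2$ and $\ell=-\log(1-q)$.

*The case $d=2$.* Here $\Sigma_1$ is finite, and each diagonal term of $I$ equals $-4\log2$. Off the diagonal, $\mathcal A=\ell\ge0$ and

$$\mathcal B\ge2\int_0^1D^{-1/2}dr=2\log\big(1+(1-q)^{-1/2}\big)>\ell.$$

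*The case $d=3$.* Here $\mathcal A=t\mathcal B$, so that the integrand is $\mathcal B\,(t\,\nu\cdot\nu'-1)$. It is negative almost everywhere.

*The case $d=4$.* Put $a=1/(1-t)$. From $r^2=D-1+2rt$ and $\int_0^\infty D^{-3/2}dr=\int_0^\infty rD^{-3/2}dr=a$ we find $\mathcal A=\ell+a-2$. By (18), we may replace $\mathcal A$ by

$$\mathcal A_1=\ell+a-1.64.$$

The substitution $\sinh(\tau/2)=\sqrt{1-q}\,\tan s$ gives

$$\mathcal B=a\int_0^{\pi/2}\frac{\cos^2s\,ds}{\sqrt{1-q\sin^2s}}=a\sum_{i\ge0}c_iq^i,\qquad c_i=\frac{\pi}{4(i+1)}\,4^{-2i}\binom{2i}i^2.$$

We have $\sum c_i=1$, and Wallis' inequality gives $c_i\le1/(4i(i+1))$ for $i\ge1$. Hence $\sum_{i\le j}c_i\ge1-1/(4(j+1))$. Since $a=\frac12\sum_jq^j$, it follows that

$$\mathcal B\ge\mathcal B_0:=a-\frac\ell{8q}.$$

A pointwise comparison of $\mathcal A_1$ and $\mathcal B$ fails near $t=1$. We therefore add a kernel whose integral vanishes. For a smooth function $G(t)$ on $[-1,1)$ let

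$$P=\tfrac12\big((1-t^2)G\big)',\qquad Q=G+\tfrac12tG'.$$

Fix $\omega'$ and $\nu'$. As a function of $\omega\in S^3$, the tangential part of $P\nu'+Q(\nu'\cdot\omega)\omega'$ has the divergence

$$(\nu'\cdot\omega)\big[(1-t^2)Q'-4tQ-tP'-3P\big]=0.$$

For the function $G$ chosen below, this field grows only logarithmically at $\omega'$. Its flux through $\Sigma_1$ is thus zero, and

$$I=\iint\big[(\mathcal A_1+P)\,\nu\cdot\nu'+Q\,(\nu\cdot\omega')(\nu'\cdot\omega)-\mathcal B\big]\,d\omega'\,d\omega.$$

Write $\nu=\nu_1e+\nu_\perp$ and $\nu'=\nu_1'e'+\nu'_\perp$, where $e,e'$ are the unit tangents at the ends of the geodesic from $\omega$ to $\omega'$. The bilinear part of the integrand becomes $L\nu_1\nu_1'+T\nu_\perp\cdot\nu_\perp'$, with

$$L=t\mathcal A_1-G,\qquad T=\mathcal A_1+P.$$

It suffices to find $G$ with $|L|<\mathcal B_0$ and $|T|<\mathcal B_0$. We take $G=\frac{9\ell}{8q}-h$, where $h$ and $h_1=\frac d{dq}\big(q(1-q)h\big)$ are given by

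$$h=\tfrac13+q,\quad h_1=\tfrac13+\tfrac43q-3q^2\quad(q\le\tfrac12);\qquad h=\tfrac5{12q},\quad h_1=-\tfrac5{12}\quad(q\ge\tfrac12).$$

The function $\mu=(1-q)\ell/q$ decreases from $1$ to $0$, and $\mu(\frac12)<0.7$. Direct substitution gives

$$\begin{aligned}
\mathcal B_0-T&=0.515-\tfrac18\mu+h_1,\\
\mathcal B_0+T&=\tfrac1{1-q}-\tfrac14\ell-\tfrac18\mu-0.515-h_1\ \ge\ 0.36+\tfrac34(q+q^2)-h_1,\\
\mathcal B_0-L&=1+\tfrac\ell q-t\ell+1.64\,t-h,\\
\mathcal B_0+L&=\Big(\tfrac q{1-q}+t\ell-\tfrac{5\ell}{4q}\Big)-1.64\,t+h.
\end{aligned}$$

In the second line we used $\ell\le q/(1-q)$. We check that all four expressions are positive.

1. For $q\le\frac12$ we have $h_1>0$. For $q\ge\frac12$ we have $0.515-0.0875-\frac5{12}>0$.
2. For $q\le\frac12$ the lower bound is $\frac2{75}-\frac7{12}q+\frac{15}4q^2$, which has negative discriminant. For $q\ge\frac12$ we have $h_1<0$.
3. For $q\le\frac12$ the expression is at least $\frac2{75}+2.28\,q$. For $q\ge\frac12$ it is at least $1-h>0$.
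4. For $j\ge2$ the coefficient of $q^j$ in the bracket is $1+\frac2{j-1}-\frac1j-\frac5{4(j+1)}>0$. The expression is therefore convex on each of the two intervals. At $q=0.4$ its value and its $q$-derivative are $0.029\ldots$ and $-0.031\ldots$. At $q=0.54$ they are $0.078\ldots$ and $0.040\ldots$. The two tangents are positive on $[0,\frac12]$ and $[\frac12,1]$, respectively.

The inequalities are affine in $h_1$, and they are strict on both sides of $q=\frac12$. They therefore persist when the corner of $h$ is rounded off. Hence $I<0$. $\Box$

**Lemma 10** *A minimal pair has no singular zeros if $d\le4$. If $d\ge5$, its singular zeros form a set of Hausdorff dimension at most $d-5$.*

**Proof:** Suppose that a cone has a singular zero $z\ne0$. A blow-up at $z$ is a cone which is invariant in the direction $z$, say independent of $\xi_d$. For $d=2$ its density would be constant on two half planes, and hence constant by (17). This is impossible.

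For $d\ge3$ it defines a cone in $\mathbb R^{d-1}$. Indeed, integration of $K$ in $\xi_d$ gives the kernel of dimension $d-1$. Inequality (16) descends if we apply it to $f(\xi_1,\dots,\xi_{d-1})1_{\{|\xi_d|<R\}}$, divide by $2R$, and let $R\to\infty$. By Lemma 9 and induction there are no cones for $d\le4$, and Lemma 7 gives the first assertion.

The second assertion follows by Federer's argument [16]. If $\mathcal H^s(A)>0$, then $\limsup_{r\to0}r^{-s}\mathcal H^s_\infty(A\cap B_r(z))>0$ at $\mathcal H^s$-almost every $z\in A$. Along a suitable sequence, the rescalings of $A$ at $z$ then have a limit set of positive $\mathcal H^s$-measure. Limits of singular zeros are singular, by the uniform bound in Lemma 6.

If the singular set had positive $\mathcal H^s$-measure for some $s>d-5$, we would thus find a cone with the same property. After $d-5$ of the reductions above, we would reach a cone in $\mathbb R^5$ whose singular set has positive $\mathcal H^{s-d+5}$-measure. One more reduction would give a cone in $\mathbb R^4$. $\Box$

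## 6 Structure of the jump set

We can now prove the main result.

**Theorem 1** *Let (A1)–(A3) hold, and let $u_0$ be locally optimal in $L_p(\Gamma)$, $p<\infty$. There is a set $E\subset J$, empty if $n\le5$ and of Hausdorff dimension at most $n-6$ otherwise, with the following properties.*

*(i) At every $z\in J\setminus E$ there is a unit tangent vector $\nu$ of $\Gamma$ such that, with the maximal jump $v^*=v^*(z)$,*

$$\begin{pmatrix}w_0(\xi)-w_0(0)\\y_0(\xi)-y_0(0)\end{pmatrix}=\frac1\pi\begin{pmatrix}v_2^*\\v_1^*\end{pmatrix}(\nu\cdot\xi)\log\frac1{|\xi|}+O\Big(|\xi|\log\log\frac1{|\xi|}\Big). \tag{19}$$

*(ii) If $x$ tends to such a point $z$ within a cone $\pm\nu\cdot\xi\ge\delta|\xi|$, $\delta>0$, then every cluster value of $u_0(x)$ maximizes $\pm(H_w/v_1^*+b/v_2^*)$ over $M(z)$.*

*(iii) The set $J\setminus E$ is covered by countably many Lipschitz hypersurfaces of $\Gamma$. It is countable if $n=2$.*

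**Proof:** Let $E$ be the set of all $z\in J$ at which $\zeta_0(x)-\zeta_0(z)=O(|x-z|)$. We fix $z\in J$, put $\delta\zeta=\zeta_0(x)-\zeta_0(z)$ and $\mathcal G=\mathcal G(z)$, and use the coordinates (7).

*Step 1. The minimum principle.* Let $u\in M(x)$ and $\tilde u\in M(z)$. Since $H(\zeta_0(z),\tilde u)\le H(\zeta_0(z),u)$, Taylor's formula gives

$$0\le H(\zeta_0(x),\tilde u)-H(\zeta_0(x),u)\le\big(g(z,\tilde u)-g(x,u)\big)\cdot\delta\zeta+C|\delta\zeta|^2. \tag{20}$$

Moreover, $H(\zeta_0(z),u)-\min_UH(\zeta_0(z),\cdot)\le C|\delta\zeta|$. By (A3), the distance from $g(x,u)$ to $\mathcal G$ is $O(|\xi|^{2\gamma})$ for some small $\gamma>0$.

Let $(\theta,\chi)$ be the coordinates of the point of $\mathcal G$ nearest to $g(x,u)$. Using $|\delta\zeta|\le C|\xi|^{1-\gamma}$ and (8), and taking convex combinations in (20), we obtain

$$\theta\sigma-\chi\beta\ge\tilde\theta\sigma-\tilde\chi\beta-C|\xi|^{1+\gamma}\qquad\forall(\tilde\theta,\tilde\chi)\in\mathcal G. \tag{21}$$

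By Lemma 3,

$$0\le|\sigma|-\theta\sigma\le-\chi\beta+C|\xi|^{1+\gamma}. \tag{22}$$

For $u=u_0(x)$, the quantities $\theta$ and $\chi$ become functions of $\xi$. By (4) and Lemma 1, $\sigma$ and $\beta$ are their potentials with exponent $\gamma$. Lemma 4 applies to $(\chi,\beta)$. It shows that $\beta=O(|\xi|)$ and, by (22), that $(\theta,\sigma)$ satisfies the assumptions of Lemma 5.

*Step 2. Points outside $E$.* If $z\notin E$, then $\sigma$ is not $O(|\xi|)$, so that (13) holds. Since $\delta w=v_2^*(\sigma-\beta)/2$ and $\delta y=v_1^*(\sigma+\beta)/2$, this proves (i).

In the cones of (ii) we have $\pm\sigma/|\xi|\to\infty$. By (22), $\theta\to\pm1$ there, uniformly for $u\in M(x)$. This proves (ii).

It also shows, by (8), that $\Lambda(x)\to0$ in these cones. Thus, for every $\varepsilon>0$, each point of $\{x\in J\setminus E:\Lambda(x)\ge\varepsilon\}$ is the vertex of a small open double cone which misses this set. Splitting the set according to the size and the approximate direction of the cones, we obtain countably many subsets of Lipschitz graphs [13, Lemma 15.13]. For $d=1$ the set is discrete. This proves (iii).

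*Step 3. The set $E$ is empty for $d=1$.* Let $z\in E$. Along a sequence $r\to0$, the mean values of $g(\cdot,u_0)$ over $B_r$ converge to some $g\in\mathcal G$. By Lemma 3 there is $g'\in\mathcal G$ with $\kappa(g'-g)<0$. On $B_r$ we replace $u_0$ by a step function $u$ with values in $M(z)$ such that $g(z,u)$ has the mean value $g'$. By (20), $\int\delta H=O(r^2)$. Hence (6) gives

$$F(u)-F(u_0)=\frac4\pi\big(\kappa(g'-g)+o(1)\big)\,r^2\log\frac1r<0,$$

which contradicts local optimality.

*Step 4. Blow-ups at points of $E$ for $d\ge2$.* Let $z\in E$, and let $(\theta,\chi,\sigma,\beta)$ now denote any blow-up at $z$. By Lemma 4, $\chi$ is constant, $\beta$ is linear, and $\chi\beta=0$. Inequalities (21) and (22) hold without remainder, so that $\theta\sigma=|\sigma|$.

On $B_{rR}$ we replace $u_0$ by a rescaled step function with values in $M(z)$. We insert (20) into (6), divide by $r^{d+1}$, and pass to the limit. By (8) and the compactness of $K$,

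$$\int(\sigma f-\beta f')\,d\xi+\frac12\langle f,Kf\rangle-\frac12\langle f',Kf'\rangle\le0, \tag{23}$$

where $(f,f')$ is the change of $(\theta,\chi)$. Step functions with values in $g(z,M(z))$ are weak-$*$ dense among the functions with values in $\mathcal G$. Hence (23) holds for all compactly supported $(f,f')$ with $(\theta+f,\chi+f')\in\mathcal G$.

We claim that $\sigma$ changes sign. Otherwise the first assertion of Lemma 4 gives $\int_{B_\rho}|\sigma||\xi|^{-d-1}d\xi<\infty$, and a further blow-up at the origin has $\sigma=0$. By Lemma 4, applied this time to $(\theta,\sigma)$, one more blow-up has constant $\theta$. By a diagonal argument, these are again blow-ups at $z$.

For the last of them, (21) says that the linear function $(\tilde\chi-\chi)\beta$ is nonnegative, and hence zero, for every $(\tilde\theta,\tilde\chi)\in\mathcal G$. Taking $(f,f')$ constant on a ball in (23), we obtain $(\tilde\theta-\theta)^2\le(\tilde\chi-\chi)^2$ on all of $\mathcal G$. This contradicts Lemma 3 and proves the claim.

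Since $\theta\sigma=|\sigma|$, both points $(\pm1,\chi)$ belong to $\mathcal G$. We may therefore take $f'=0$ and any $f$ with $|\theta+f|\le1$ in (23). Thus $(\theta,\sigma)$ is a minimal pair, with a singular zero at the origin. By Lemma 10, $E$ is empty for $d\le4$.

*Step 5. The dimension of $E$.* By Step 4, no blow-up of $\zeta_0$ at a point of $E$ is linear. By compactness, $E$ is therefore the union of the sets $E_j$, $j\in\mathbb N$, of those of its points at which

$$\sup_{B_r}|\delta\zeta|\le jr,\qquad\inf_{L\text{ linear}}\ \sup_{B_r}|\delta\zeta-L|\ge\frac rj\qquad\text{for all }r<\rho/j.$$

Suppose that $\mathcal H^s(E_j)>0$ for some $s>d-5$. As in the proof of Lemma 10, we blow up at a point of $E_j$ so that the rescaled sets have a limit set of positive $\mathcal H^s$-measure. The two inequalities pass to the limit. At every point of the limit set, $(\sigma,\beta)$ thus satisfies a pointwise Lipschitz estimate and is not differentiable. Since $\beta$ is linear and $\sigma$ is smooth off its zeros, these points are singular zeros of $\sigma$. This contradicts Lemma 10. $\Box$

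Under a sign condition, the theorem describes all discontinuities of the control.

**Corollary 1** *In the situation of Theorem 1, let $n\le5$. Suppose that $[H_w][b]<0$ for any two distinct elements of $M(x)$, at every $x\in\Gamma$. Then $J$ is exactly the set of discontinuities of $u_0$. At every $z\in J$ the control has nontangential limits on both sides of the hyperplane $\nu^\perp$. These limits are the elements of $M(z)$ with the largest and the smallest flux $b$.*

**Proof:** For $x\notin J$ the set $M(x)$ is a single point, so $u_0$ is continuous at $x$. For $z\in J$, the flux $b$ is injective on $M(z)$, and $H_w/v_1^*+b/v_2^*$ increases strictly with it. Assertion (ii) now applies. $\Box$

As an example, let $b=u(1-w)$ with a heat transfer coefficient $u\in U\subset[0,\infty)$. Let $\psi=\psi(u)$ be a strictly decreasing price of insulation, and assume (A3). For two minimizers, $[H]=0$ gives $[H_w][b]=[\psi][u]<0$. Corollary 1 therefore applies for every objective $\varphi$ and for any number of available materials.

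## 7 Remarks

Theorem 1 allows many values of the control to compete near one point. If only two values compete, we obtain more. We consider points $z_0\in\Gamma$ with one of the following properties.

**(A4)** $M(z_0)$ consists of two points. For $\zeta$ near $\zeta_0(z_0)$, the function $H(\zeta,\cdot)$ has a unique minimizer $u^\pm(\zeta)$ in a fixed neighbourhood in $U$ of each of them, and $u^\pm$ is Lipschitz continuous.

**(A5)** $U=[u^-,u^+]$ with $u^-<u^+$, $\ b=b_1(w)+b_2(w)u$, and $\psi=\psi_1(w)+\psi_2(w)u$.

If $M(z_0)$ has two points, (A4) holds whenever $U$ is finite. It also holds if $U$ is an interval and each of the two points satisfies $H_u\ne0$ or $H_{uu}>0$.

In both cases the functions $H^\pm(\zeta)=H(\zeta,u^\pm(\zeta))$ have the Lipschitz continuous gradients $\nabla_\zeta H(\zeta,u^\pm(\zeta))$. Near $z_0$ put

$$S=(H^--H^+)(\zeta_0),\qquad v=\nabla(H^+-H^-)(\zeta_0),\qquad g^0=\tfrac12\nabla(H^++H^-)(\zeta_0).$$

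The functions $v$ and $g^0$ belong to $C^\alpha\cap H^1$. The minimum principle reads

$$g(\cdot,u_0)=g^0+\tfrac12\vartheta v,\qquad|\vartheta|\le1,\qquad\vartheta S=|S|. \tag{24}$$

Here $\vartheta=\pm1$ corresponds to $u_0=u^\pm$. Under (A4) no other values of $\vartheta$ occur.

**Theorem 2** *In the situation of Theorem 1, let $z_0\in J\setminus E$ satisfy (A4) or (A5). Then $J$ is, near $z_0$, a $C^{1,\alpha}$-hypersurface of $\Gamma$ for every $\alpha<1$ (a single point if $n=2$). The control equals $u^+$ on one side of it and $u^-$ on the other.*

**Proof:** Near $z_0$ we have $\kappa(v)<0$, so that $J=\{S=0\}$ there. At a zero $z$ we have $S=-v(z)\cdot\delta\zeta+O(|\xi|^{1+\alpha})$. By (4), (24) and Lemma 1, both $2\delta w/v_2(z)$ and $2\delta y/v_1(z)$ are potentials of $\vartheta$. Hence so is $S/|\kappa(v(z))|$, uniformly in $z$. By (19), the zero $z_0$ is not singular. Lemma 6 completes the proof. $\Box$

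**Corollary 2** *Let (A1), (A2) and (A5) hold, let $n\le5$, and let $u_0$ be locally optimal in $L_p(\Gamma)$, $p<\infty$. Suppose that $b_2\psi_2'-\psi_2b_2'<0$ on $w_0(\Gamma)$. Then $u_0$ is bang–bang, and its switching set $\{H_u=0\}$ is a compact, possibly empty, $C^{1,\alpha}$-hypersurface of $\Gamma$ for every $\alpha<1$. In particular, this set is finite for $n=2$ and consists of finitely many disjoint closed curves for $n=3$. Moreover,*

$$\operatorname{meas}\{x\in\Gamma:|H_u|\le\varepsilon\}\le C\,\frac{\varepsilon}{|\log\varepsilon|}\qquad(0<\varepsilon<\tfrac12).$$

**Proof:** Assumption (A3) is automatic. Where $H_u=\psi_2+y_0b_2$ vanishes, $\kappa(v)=(u^+-u^-)^2(b_2\psi_2'-\psi_2b_2')<0$. Thus $J=\{H_u=0\}$, and Theorem 2 applies at each of its points. The estimate follows from the lower bound in Lemma 6 and compactness. $\Box$

For this class of problems, the measure condition assumed in [7] is therefore a consequence of optimality. The same estimate bounds the complement of the set of positivity $\Gamma_\varepsilon$ of [6].

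We finally consider the opposite sign.

**Theorem 3** *In the situation of Theorem 1, let $z_0$ satisfy (A4) with $\kappa(v(z_0))>0$. Then, in any dimension, $u_0$ coincides almost everywhere near $z_0$ with one of the continuous functions $u^\pm(\zeta_0)$.*

**Proof:** Let $\Phi_h$ be the flow of a smooth vector field on $\Gamma$, and write $Df=f\circ\Phi_h-f$. Let $\phi$ be a cut-off function equal to one near $z_0$, and put $f=\phi D\vartheta$.

By (24), $D\vartheta\,DS\ge0$. Moreover, $DS=-a\cdot D\zeta_0$, where $a$ is bounded in $C^{3/4}$ and tends uniformly to $v$ as $h\to0$. Therefore $\int f\,a\cdot\phi D\zeta_0\le0$.

The operators $[D,N]:L_2\to H^1$ and $D:L_2\to H^{-1}$ have norms $O(h)$, and $[\phi,N]$ has order $-2$. From (4) and (24) we thus obtain, in $H^{1/2}(\Gamma)$,

$$\phi Dw_0=\tfrac12N(v_2f)+O(h),\qquad\phi Dy_0=\tfrac12N(v_1f)+O(h).$$

Functions of class $C^{2/3}$ are multipliers on $H^{\pm1/2}$. Consequently,

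$$\langle a_1f,N(v_2f)\rangle+\langle a_2f,N(v_1f)\rangle\le C|h|\,\|f\|_{H^{-1/2}}.$$

On a small ball, and for small $h$, the functions $a-v(z_0)$ and $v-v(z_0)$ have extensions with small $C^{2/3}$-norm. If $\phi$ is supported in such a ball, the left-hand side is at least $\kappa(v(z_0))\langle f,Nf\rangle$. Hence $\|f\|_{H^{-1/2}}\le C|h|$, and $\vartheta\in H^{1/2}$ near $z_0$. An integer-valued $H^{1/2}$-function on a ball is constant [5]. $\Box$

No comparable result holds for $[H_w][b]=0$. Take $U=[-1,1]$, $b=u$, $\psi=0$ and $\varphi=\varphi_0(x)w$. Every smooth function on $\Gamma$ is the trace of $y_0$ for a suitable smooth $\varphi_0$, and $-\operatorname{sign}y_0$ is globally optimal. Its discontinuities can fill a set of positive measure.

We have not proved that the restriction $n\le5$ is sharp. The minimality of the Simons cone for fractional perimeters [11] suggests that $E$ can be nonempty in high dimensions.
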